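# The price of using one trajectory sketch for both hashing and comparison

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random-disk sketches of Astefanoaei et al. serve both as locality sensitive hash keys and as strings to be compared by Hamming or edit distance. Their approximation factor is linear in the number $m$ of vertices. We determine, up to logarithmic factors, how far any sketch with these two uses can improve on this.

Consider a data-independent sketch of polynomial size for planar trajectories, under the Hausdorff or discrete Fréchet distance. Suppose that far trajectories never collide, and that near trajectories collide with probability at least $1/2$ and have sketches at expected edit distance at most $k$, where $1\le k\le m$. We prove that the approximation factor is $\Omega(m/(\sqrt k\log m))$. On maps of polynomial size we construct sketches with factor $O(m/\sqrt k)$ for Hausdorff distance and $O(m\log m/\sqrt k)$ for Fréchet distance, without a bound on evaluation time. The lower bound holds for every encoding, and follows from a dimension-free entropy inequality for partitions of Gaussian space.

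**Keywords:** trajectory sketches, locality sensitive hashing, lower bounds

## 1 INTRODUCTION

A hash table only asks whether two keys are equal. A trajectory sketch is often asked for more: when two similar trajectories miss each other's bucket, their sketches should still look alike, so that a slightly wider search finds the match.

**Sketches with two uses.** Astefanoaei, Cesaretti, Katsikouli, Goswami and Sarkar [2] record which random disks a trajectory meets, and in which order. Equality of these records gives locality sensitive hashing (LSH) with approximation $O(m)$. The same records are compared by Hamming or edit distance, and the experiments in [2] raise recall by accepting sketches a few edits away.

Could other shapes, or an entirely different encoding, keep both uses and lower the factor? The known obstruction to hashing is only $\Omega(\sqrt m)$ (Section 2). We show that the second use accounts for the remaining gap.

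**Our contributions.** Throughout, near inputs collide with probability at least $1/2$, far inputs collide with probability at most $p_2$, and $c$ is the approximation factor. The *repair cost* $K$ is the expected number of bits needed to describe a sketch, given the sketch of a near input.

- For both trajectory distances, if $m\ge9$ and $p_2\le e^{-9}$, then (Theorem 5.1)
$$c^2(K+1)=\Omega\!\left(\frac{m\cdot\min\{m,\ln(1/p_2)\}}{\log m}\right).$$
- Consequently, if $p_2=0$ and sketches have polynomial size, expected edit distance $k\ge1$ forces $c=\Omega(m/(\sqrt k\log m))$. For constant $k$, the linear factor is optimal up to one logarithm.
- For $p_2=0$ and maps of polynomial size, this trade-off is attained up to logarithmic factors for all $1\le k\le m$ (Theorem 6.1).
- For points in $\mathbb R^d$, we have $\min\{d,\ln(1/p_2)\}=O(K+c\sqrt{K+1})$ (Theorem 5.3).

The case $k=\sqrt m$, $p_2=0$ shows that the two uses conflict. A randomly shifted grid has expected edit distance $O(m/c)$, so comparison alone permits $c=O(\sqrt m)$. Hashing alone permits $c=\tilde O(\sqrt m)$, by Theorem 6.1 with $k=m$. A single sketch that does both needs $c=\tilde\Omega(m^{3/4})$.

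Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the Gaussian inequality, Section 5 derives the lower bounds, and Section 6 gives the constructions.

## 2 RELATED WORKS

Driemel and Silvestri [6] hash a curve by snapping it to a randomly shifted grid and merging repeated symbols. This gives $c=O(m)$ and $p_2=0$ for discrete Fréchet distance. Their schemes with sublinear factors are asymmetric and have vanishing collision probability. The disk sketches [2] also treat Hausdorff distance. They have no false positives provided that the disks cover the vertices.

Both distances contain cubes of $\ell_\infty^m$. The $\Omega(m/c^2)$ communication bound of Bar-Yossef et al. [4] therefore gives $c=\Omega(\sqrt m)$ for LSH with a constant probability gap. The LSH lower bounds of [11, 12] concern collision probabilities alone. Panigrahy [13] uses the entropy of a nearby point's key to design search algorithms. We prove a lower bound on a related entropy.

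The closest geometric statement is due to Ball, Böröczky and Naor [3]: a unit-volume convex polytope in $\mathbb R^n$ with $\phi$ facets has surface area $\Omega(n/\sqrt{1+\log(\phi/n)})$. Our trade-off has the same shape, with entropy in place of the logarithm of the facet count. Their proof relies on convexity, whereas hash buckets may be arbitrary measurable sets.

We convert entropy into distances between conditional means through noisy Gaussian observations. This idea comes from estimation theory [9, 15] and stochastic localization [7, 8]. Our constructions use smooth rounding followed by correlated sampling, as in the spherical cubes of Kindler et al. [10]. The switches in Section 6.2 are those of Preisach's model of hysteresis [14].

## 3 PROBLEM DESCRIPTION AND BACKGROUND

A trajectory is a sequence of at most $m$ points in the plane. We write $d_H$ for the Hausdorff distance between vertex sets. A *traversal* walks through two sequences from start to end, advancing by one in either or both at each step. The discrete Fréchet distance $d_F$ is the minimum, over traversals, of the largest distance between paired vertices. It satisfies the triangle inequality, and $d_H\le d_F$.

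A *sketch family* assigns to each input $P$ a string $S_\omega(P)$ from a countable set. The assignment is measurable, and the random seed $\omega$ is independent of the inputs.

**Definition 3.1 (Sensitivity).** For $c\ge1$, a family is $(r,cr,p_1,p_2)$-sensitive if inputs at distance at most $r$ (*near*) have equal sketches with probability at least $p_1$, and inputs at distance more than $cr$ (*far*) have equal sketches with probability at most $p_2$.

**Definition 3.2 (Repair cost).** A family has repair cost at most $K$ if, for each seed $\omega$ and sketch $a$, there is a prefix-free binary code for sketches, with lengths $\ell_\omega(\cdot\mid a)$, such that every near pair satisfies
$$\mathbb E_\omega\,\ell_\omega\big(S_\omega(Q)\mid S_\omega(P)\big)\le K.$$

Writing down a shortest list of edits gives the following.

**Observation 3.3.** *Suppose that sketch lengths and the alphabet size are at most $N\ge2$. If near pairs have sketches at expected edit or Hamming distance at most $k$, then the repair cost is $O(1+k\log N)$.*

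Entropies below use natural logarithms.

## 4 AN ENTROPY INEQUALITY FOR GAUSSIAN PARTITIONS

The next theorem says that if cells are small and a perturbation often stays in its cell, then the perturbations that leave must have many possible destinations.

**Theorem 4.1.** *Let $M,Z$ be independent standard Gaussian vectors in $\mathbb R^n$, let $0<\varepsilon\le1$, and let $h$ be a measurable map from $\mathbb R^n$ to a countable set. Put $A=h(M+\varepsilon Z)$, $B=h(M-\varepsilon Z)$ and*
$$p=\Pr[A=B],\qquad \kappa=\sum_a\Pr[A=a]^2,\qquad H=H(B\mid A).$$
*Then*
$$p\ln\frac p\kappa\le 1+H+\frac{4\sqrt{pH}}{\varepsilon}.$$

We will decode each label to a conditional mean. Small $H$ forces the two decoded vectors to be close. The following lemma limits how close they can be if they often coincide exactly.

**Lemma 4.2.** *Let $G,Z$ be independent standard Gaussian vectors in $\mathbb R^n$, let $0<\vartheta\le\pi/4$, and put $U_\pm=G\cos\vartheta\pm Z\sin\vartheta$. If $f:\mathbb R^n\to\mathbb R^n$ is square integrable with mean zero under Gaussian measure, then*
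$$\sin^2\vartheta\;\mathbb E\big[\mathbf 1_{f(U_+)=f(U_-)}\langle f(U_+),G\rangle^2\big]\le\mathbb E\|f(U_+)-f(U_-)\|^2 .$$

*Proof.* Put $V_\pm=Z\cos\vartheta\mp G\sin\vartheta$ and $F_\pm=\langle f(U_\pm),V_\pm\rangle$. When $f(U_+)=f(U_-)$, we have $F_+-F_-=-2\sin\vartheta\,\langle f(U_+),G\rangle$. So it suffices to show
$$\mathbb E(F_+-F_-)^2\le4\,\mathbb E\|f(U_+)-f(U_-)\|^2. \tag{1}$$
For each sign, $U_\pm$ and $V_\pm$ are independent standard Gaussians, so $\mathbb EF_\pm^2=\mathbb E\|f\|^2$. Both sides of (1) are therefore continuous in $L^2$, and we may assume that $f$ is a polynomial.

Let $\rho=\cos2\vartheta\in[0,1)$. In each coordinate, the pairs $(U_+,U_-)$ and $(V_+,V_-)$ have covariance $\rho$. The pairs $(U_+,V_-)$ and $(V_+,U_-)$ have covariances $\sin2\vartheta$ and $-\sin2\vartheta$. Two Gaussian integrations by parts give
$$\mathbb EF_+F_-=\rho\,\mathbb E\langle f(U_+),f(U_-)\rangle-(1-\rho^2)\sum_{i,l}\mathbb E\big[\partial_lf_i(U_+)\,\partial_if_l(U_-)\big].$$

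Let $a_j$ be the squared norm of the Hermite component of $f$ of degree $j\ge1$. The first expectation on the right is $\sum_j\rho^ja_j$. The derivatives of the $j$th component have degree $j-1$ and total squared norm $ja_j$. By Cauchy–Schwarz, the last sum is at most $\sum_j j\rho^{j-1}a_j$. Hence
$$\mathbb E(F_+-F_-)^2\le2\sum_ja_j\big[(1-\rho^{j+1})+(1-\rho^2)j\rho^{j-1}\big].$$
Each of the two terms in brackets is at most $2(1-\rho^j)$. Since $\mathbb E\|f(U_+)-f(U_-)\|^2=2\sum_ja_j(1-\rho^j)$, this proves (1). ∎

*Proof of Theorem 4.1.* We may assume $H<\infty$ and $p>0$. Let $W$ be a further independent standard Gaussian vector. For $0\le t\le T:=\varepsilon^{-2}-1$, put $X_t=\sqrt t\,M+W$ and $\sigma=(1+t)^{-1/2}$. Then
$$M=\frac{\sqrt t}{1+t}X_t+\sigma G,$$
where $G$ is standard Gaussian and independent of $(X_t,Z)$. Both $\sigma$ and $G$ depend on $t$. We have $\sigma\ge\varepsilon$, with equality at $t=T$.

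**An integral formula.** For every random vector $M$ with finite second moment, Guo, Shamai and Verdú [9] show that
$$\tfrac{d}{dt}I(M;X_t)=\tfrac12\mathbb E\|M-\mathbb E[M\mid X_t]\|^2.$$
We apply this conditionally on an event $\mathcal E$ of positive probability determined by $(M,Z)$. With $s=\mathbb E[\|M\|^2\mid\mathcal E]$, the relative entropy of the conditional law of $X_t$ with respect to its unconditional law is
$$\Delta_t(\mathcal E)=\frac n2\ln(1+t)+\frac{ts+n}{2(1+t)}-\frac n2-I(M;X_t\mid\mathcal E).$$
The explicit terms have derivative $(s+nt)/(2(1+t)^2)$. This equals $\frac12\mathbb E[\|\sigma G\|^2\mid\mathcal E]$, because $\sigma G=(M-\sqrt tW)/(1+t)$. Subtracting the derivative of the information gives a case of Verdú's formula [15]:
$$\Delta_T(\mathcal E)=\frac12\int_0^T\sigma^2\,\mathbb E\Big[\big\|\mathbb E[G\mid X_t,\mathcal E]\big\|^2\;\Big|\;\mathcal E\Big]dt. \tag{2}$$

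**Decoded labels are close.** Define
$$u=\mathbb E[G\mid X_t,A],\qquad u'=\mathbb E[G\mid X_t,B],\qquad v=\mathbb E[G\mid X_t,A,B].$$
By the symmetry $Z\mapsto-Z$, the vectors $u$ and $u'$ are the same function evaluated at $(X_t,A)$ and at $(X_t,B)$. By the same symmetry, $b(t):=\mathbb E\|v-u\|^2=\mathbb E\|v-u'\|^2$.

Average (2) over the values of $(A,B)$, and subtract its average over the values of $A$. Both averages are finite, since $\mathbb E\|G\|^2=n$. We obtain
$$\frac12\int_0^T\sigma^2b(t)\,dt=I(X_T;B\mid A)\le H. \tag{3}$$

**Collisions are informative.** Let $q_a=\Pr[A=B=a]$ and $\pi_a=\Pr[A=a\mid X_T]$. At time $T$ we have $\sigma=\varepsilon$, so $A$ and $B$ are independent and identically distributed given $X_T$. Summing (2) over the events $\{A=B=a\}$ with weights $q_a$ gives
$$\frac12\int_0^T\sigma^2\,\mathbb E\big[\mathbf 1_{A=B}\|v\|^2\big]dt=\mathbb E\sum_a\pi_a^2\ln\frac{\pi_a^2}{q_a}\ge-\frac2e+\sum_aq_a\ln\frac1{q_a}\ge p\ln\frac p\kappa-1. \tag{4}$$
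The first inequality uses $x\ln x\ge-1/e$. The second uses Jensen's inequality with weights $q_a/p$, and $\sum_aq_a^2\le\kappa$.

**Combining the estimates.** Condition on $X_t$ and take $\tan\vartheta=\varepsilon/\sigma\le1$. Then $u=f(U_+)$ and $u'=f(U_-)$ for a function $f$ of mean zero, and $\sin\vartheta\ge\varepsilon/(\sqrt2\sigma)$. Since $\mathbb E\|u-u'\|^2\le4b(t)$, Lemma 4.2 and Cauchy–Schwarz give
$$\mathbb E[\mathbf 1_{A=B}\langle u,v\rangle]=\mathbb E[\mathbf 1_{A=B}\langle u,G\rangle]\le\frac{2\sqrt2\,\sigma}{\varepsilon}\sqrt{p\,b(t)}.$$
Now use $\|v\|^2\le\|v-u\|^2+2\langle u,v\rangle$. By (3), the left side of (4) is at most
$$H+\frac{2\sqrt{2p}}\varepsilon\int_0^T\sigma^3\sqrt{b(t)}\,dt\le H+\frac{4\sqrt{pH}}\varepsilon .$$
The last step uses Cauchy–Schwarz, (3) and $\int_0^T\sigma^4dt\le1$. ∎

When $h$ is itself random and independent of $(M,Z)$, write $\bar p,\bar\kappa,\bar H$ for the averages over $h$. The log-sum inequality and Cauchy–Schwarz show that Theorem 4.1 also holds for these averages.

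## 5 LOWER BOUNDS FOR SKETCHES

### 5.1 Hausdorff and Fréchet distances

**Theorem 5.1.** *Let $m\ge9$, $p_2\le e^{-9}$ and $D=\min\{m,\ln(1/p_2)\}$, with $D=m$ if $p_2=0$. Every $(r,cr,\frac12,p_2)$-sensitive family for $d_H$ or $d_F$ with repair cost at most $K$ satisfies*
$$c^2(K+1)=\Omega(mD/\log m).$$
*This holds even for trajectories confined to a $4mcr\times2cr$ rectangle.*

*Proof.* Put $R=cr$. For $\alpha\in(\mathbb R/2\pi\mathbb Z)^m$, let $P_\alpha$ have $i$th vertex $(4Ri+R\cos\alpha_i,\ R\sin\alpha_i)$. Under either distance, $P_\alpha$ and $P_{\alpha+z}$ are within $R\|z\|_\infty$ of each other. They are at least $2R$ apart if some $z_i=\pi$.

Choose $\alpha$ uniformly. As in [12], we describe collisions by Fourier weights. Parseval's identity, applied to the indicators of the buckets, gives a random vector $\xi\in\mathbb Z^m$ such that, for all $z$,
$$\Pr_{\omega,\alpha}[S_\omega(P_\alpha)=S_\omega(P_{\alpha+z})]=\mathbb E\cos\langle\xi,z\rangle .$$
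For $z\sim N(0,2\tau I)$, the collision probability is therefore $\Gamma(\tau):=\mathbb Ee^{-\tau\|\xi\|^2}$.

Let $\delta^2=D/m\le1$ and $q=(1-e^{-\delta^2})/2\ge\delta^2/4$. Set each $z_i$ independently to $\pi$ with probability $q$, and to $0$ otherwise. The collision probability is then $\mathbb Ee^{-\delta^2\,\mathrm{odd}(\xi)}$, where $\mathrm{odd}(\xi)\le\|\xi\|^2$ counts the odd entries of $\xi$. The pair is far unless $z=0$. Hence
$$\Gamma(\delta^2)\le(1-q)^m+p_2\le e^{-D/4}+e^{-D}\le e^{-D/8}.$$

We apply Theorem 4.1 to the random map $h(y)=S_\omega(P_{\alpha+\delta y})$, with
$$\Lambda=\sqrt{2\ln(8m)},\qquad\varepsilon=\min\{1,\ 1/(2\delta c\Lambda)\}.$$
Then $\bar\kappa=\Gamma(\delta^2(1+\varepsilon^2))\le e^{-D/8}$ and $\bar p=\Gamma(2\delta^2\varepsilon^2)$.

Let $J=\lceil\|Z\|_\infty/\Lambda\rceil$. Standard bounds on Gaussian maxima give $\Pr[J=1]\ge3/4$ and $\mathbb EJ\le2$. Divide the segment from $M+\varepsilon Z$ to $M-\varepsilon Z$ into $J$ equal steps. Each step joins two near trajectories, so $\bar p\ge3/8$. Given $A$, $\omega$ and $\alpha$, we can describe $B$ by writing $J$ in unary and then one repair codeword per step. Thus $\bar H\le2(K+1)$.

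By Jensen's inequality,
$$3/8\le\bar p\le\bar\kappa^{\,2\varepsilon^2/(1+\varepsilon^2)}\le e^{-\varepsilon^2D/8}.$$
So $\varepsilon^2D<8$. Since $D\ge9$, it follows that $\varepsilon=1/(2\delta c\Lambda)$.

Theorem 4.1 now gives $D=O(K+1+\sqrt{K+1}/\varepsilon)$. Therefore
$$K+1=\Omega(\min\{D,\varepsilon^2D^2\})=\Omega(\varepsilon^2D^2)=\Omega\big(mD/(c^2\Lambda^2)\big).\qquad∎$$

Observation 3.3 turns this into a statement about edits.

**Corollary 5.2.** *Suppose that an $(r,cr,\frac12,0)$-sensitive family for $d_H$ or $d_F$ has sketch length and alphabet size $m^{O(1)}$. If near pairs have sketches at expected edit or Hamming distance at most $k$, where $k\ge1$, then $c=\Omega(m/(\sqrt k\log m))$.*

A square map of side $4m^2r$ suffices here, since there is nothing to prove when $c>m$.

### 5.2 Euclidean distance

**Theorem 5.3.** *Every $(r,cr,\frac12,p_2)$-sensitive family on Euclidean $\mathbb R^d$ with repair cost at most $K$ satisfies*
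$$\min\{d,\ln(1/p_2)\}=O\big(K+c\sqrt{K+1}\big).$$

*Proof.* Take $h(y)=S_\omega(2cry/\sqrt d)$, $\varepsilon=1/(8c)$ and $J=\lceil\|Z\|/(2\sqrt d)\rceil$. As above, $J$ near steps join the two points, so $\bar p\ge3/8$ and $\bar H\le2(K+1)$. Two independent points are within distance $cr$ with probability at most $\Pr[\chi^2_d\le d/8]\le e^{-d/2}$. Hence $\bar\kappa\le p_2+e^{-d/2}$, and Theorem 4.1 gives the claim. ∎

For large $c$ and $d\ge c^2$, reaching the quadratic rate $\ln(1/p_2)=\Omega(c^2)$ of optimal Euclidean hashing [1, 12] thus requires $\Omega(c^2)$ bits of repair.

## 6 SKETCHES THAT MEET THE BOUND

**Theorem 6.1.** *For $m\ge2$, $1\le k\le m$ and $r>0$, there are $(r,cr,\frac12,0)$-sensitive families with the following guarantees.*

1. *For $d_H$: $c=O(m/\sqrt k)$, and near pairs have sketches at expected Hamming distance at most $k$.*
2. *For $d_F$: $c=O(m\log m/\sqrt k)$, and near pairs have sketches at expected edit distance at most $k$.*

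*On a square map of side $m^{O(1)}r$, the sketch lengths and alphabet sizes are $m^{O(1)}$.*

Both constructions blur a grid within a thin margin of its lines. Take a uniformly shifted unit grid, and call the cell containing a vertex its *home cell*. For a margin $0<w\le1/4$ and a cell $C$, put
$$\varphi_C(v)=\max\{0,\ 1-\operatorname{dist}(v,C)/w\}.$$
The vector $\varphi(v)$ has at most four nonzero entries, and its home entry is $1$. We use $r=\eta w$ with $\eta\le1$. Other radii follow by scaling.

A vertex is *exposed* if it is within $2w$ of a grid line. For a pair $P,Q$, let $\nu$ be their total number of exposed vertices, so that $\mathbb E\nu\le16mw$. If $\|u-v\|\le r$, then $\|\varphi(u)-\varphi(v)\|_\infty\le\eta$. Moreover, unless both vertices are exposed, $\varphi(u)=\varphi(v)$ is the unit vector of their common home cell.

For each shift we define a distribution $\mu_P$ on sketches, and draw from it by *correlated sampling* (see [5]). This uses shared randomness to give each sample its prescribed law, while the samples from $\mu_P$ and $\mu_Q$ differ with probability at most $2\,\mathrm{TV}(\mu_P,\mu_Q)$. We bound total variation by $\mathrm{TV}\le\sqrt{2(1-\mathrm{aff})}$, where $\mathrm{aff}=\int\sqrt{d\mu\,d\mu'}$ is the Hellinger affinity.

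### 6.1 Binary sketches for Hausdorff distance

*Proof of Theorem 6.1(1).* Let $x_C(P)=\max_{v\in P}\varphi_C(v)$. Under $\mu_P$, the bit of each cell $C$ is set independently with probability $\sin^2(\pi x_C(P)/2)$. Every home cell is set, and every set cell is within $w$ of a vertex. Equal sketches therefore imply $d_H(P,Q)\le\sqrt2+w<2$.

Suppose $d_H(P,Q)\le r$. Then $|x_C(P)-x_C(Q)|\le\eta$ for all $C$. Apart from at most $4\nu$ cells next to exposed vertices, $x_C(P)=x_C(Q)\in\{0,1\}$. So the sketches differ in at most $4\nu$ bits, and
$$\mathrm{aff}=\prod_C\cos\Big(\frac\pi2\big(x_C(P)-x_C(Q)\big)\Big)\ge1-\frac{\pi^2\eta^2\nu}2 .$$
They therefore differ with probability at most $2\pi\eta\sqrt{\mathbb E\nu}$. Take $w=k/(64m)$ and $\eta=1/(2\pi\sqrt k)$. Both guarantees follow, with $c=2/(\eta w)=O(m/\sqrt k)$. ∎

### 6.2 Ordered sketches for Fréchet distance

One vertex of $P$ may be paired with many jittering vertices of $Q$, so we do not round vertices one by one. Instead we sample the trajectory against a clock that barely advances under jitter.

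For $P=(v_1,\dots,v_n)$, let $x(t)$ interpolate linearly between $0,\varphi(v_1),\dots,\varphi(v_n),0$ at times $0,1,\dots,n+1$. Call the unit time intervals *edges*. For every cell $C$ and all $0<a<b<1$, introduce a *switch*. It starts off, turns on when $x_C\ge b$, and turns off when $x_C\le a$. Define
$$\theta(t)=\sum_C\iint\#\{\text{flips of switch }(C,a,b)\text{ up to time }t\}\,da\,db,$$
$$g_C(t)=8\cdot\operatorname{area}\{(a,b):\ \tfrac12<a<b<1,\ \text{switch }(C,a,b)\text{ is on at time }t\}.$$
On an edge, at most eight coordinates of $x$ are nonzero, and each is monotone. The definitions give three properties, for $s\le t$.

- **(a)** The clock $\theta$ is continuous and nondecreasing, and gains at most $4$ per edge.
- **(b)** Cell $C$ contributes at least $(x_C(t)-x_C(s))^2/2$ to $\theta(t)-\theta(s)$.
- **(c)** $\|g(t)-g(s)\|_1\le8(\theta(t)-\theta(s))$. Also $g_C=1$ when $x_C=1$, and $g_C=0$ when $x_C\le1/2$.

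Put $\lambda=64\ln(32m)$. Generate *marks* by a Poisson process in which the label $C$ has intensity $\lambda g_C^2\,d\theta$. Repeating a vertex does not change the law of the sequence of labels.

**Lemma 6.2.** *If $d_F(P,Q)\le r$, the label sequences of $P$ and $Q$ have total variation distance $O(\eta\sqrt{\lambda\nu})$.*

*Proof.* We may assume that $\eta\sqrt\nu$ is below a small absolute constant. Repeat vertices according to an optimal traversal, and use primes for $Q$. Then $\|x(t)-x'(t)\|_\infty\le\eta$ at all times.

Call a position *soft* if both its vertices are exposed. Each step of the traversal introduces a new vertex, so at most $\nu$ positions are soft. Call an edge soft if it has a soft endpoint. On any other edge, $x=x'$ and the initial values lie in $\{0,1\}$, so all switches agree.

Cut time into windows on each of which $\theta+\theta'$ gains between $1/2$ and $1$. Let $n_I$ count the soft edges meeting window $I$. By (a), $\sum_In_I=O(\nu)$. If $n_I=0$, the two processes have the same law on $I$. Otherwise let $s$ be the start of $I$. We claim that, for all $t\in I$,
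$$\|g(t)-g'(t)\|_1=O(\eta),\qquad\big|(\theta(t)-\theta(s))-(\theta'(t)-\theta'(s))\big|=O(\eta\sqrt{n_I}). \tag{5}$$

Only $O(1)$ coordinates are nonzero anywhere in $I$. Indeed, each trajectory visits at most ten home cells in $I$, because eight coordinates can be nonzero at time $s$ and each further home cell costs $1/2$ by (b). Any other relevant cell touches one of these or is nonzero at an end of $I$. It therefore suffices to prove (5) for the contribution of one cell $C$.

Fix the gap $b-a$ and let $a$ range over the reals. Consider three conditions:

1. There is $t_0\le t$ with $x_C(t_0)\ge b$ and $x_C>a$ on $[t_0,t]$. This says that the switch is on at time $t$.
2. During $[s,t]$, the signal $x_C$ reaches $[b,\infty)$ without having reached $(-\infty,a]$.
3. During $[s,t]$, it reaches $(-\infty,a]$ without having reached $[b,\infty)$.

Each holds on a half-line of values of $a$, whose endpoint moves by at most $\eta$ when $x$ is replaced by $x'$. So each condition changes on a set of switches of area at most $\eta$. Condition 1 gives the first part of (5).

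Let $N_{ab}$ count the complete passages of $x_C$ across $[a,b]$ within $[s,t]$. The number of flips in $(s,t]$ is $N_{ab}$ plus a bit, which is determined by the state at $s$ and by conditions 2 and 3. These bits change the integral by at most $3\eta$. If $b-a>2\eta$, then $N'_{ab}\le N_{a+\eta,b-\eta}$. For each fixed gap, $\int N'_{ab}\,da$ is at most the variation $V'$ of $x'_C$ on $I$. Therefore
$$\iint N'_{ab}\le\iint N_{ab}+2\eta V'.$$

Within $I$, the signal $x'_C$ moves on at most $n_I+4$ edges: the soft ones, two partial ones, and by (b) at most two others. Also by (b), its squared increments on these pieces sum to at most $2$. Thus $V'\le\sqrt{2(n_I+4)}$. Exchanging $P$ and $Q$ completes the proof of (5).

Let $L,L'$ be the gains of the two clocks on $I$. By (5), $|L-L'|=O(\eta\sqrt{n_I})$, so both are at least $1/8$. Rescale each clock linearly to $[0,1]$, which preserves the order of the marks. By (5) and (c), at equal rescaled clock values the vectors $\sqrt{\lambda L}\,g$ and $\sqrt{\lambda L'}\,g'$ differ in norm by $O(\eta\sqrt{\lambda n_I})$. These vectors are the square roots of the intensities.

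Poisson processes with intensities $\psi,\psi'$ have affinity $\exp(-\frac12\int(\sqrt\psi-\sqrt{\psi'})^2)$. Summing over the windows gives affinity at least $1-O(\lambda\eta^2\nu)$. ∎

Call an outcome *good* if it has at most $2048\lambda m$ marks and, for each $i$, the home cell of $v_i$ is marked during the clock interval $(\theta(i),\theta(i)+1/16)$. Call such a mark a *witness* for $v_i$. By (c), this interval lies in the range of the clock, and the home coordinate of $g$ is at least $1/2$ throughout it. By (a), the expected number of marks is at most $64\lambda m$. So an outcome is bad with probability at most $me^{-\lambda/64}+1/32=1/16$.

To *merge* a word is to remove consecutive repetitions. Let $U(P)$ be the merged sequence of home cells, which is the hash of [6]. Define $\mu_P$ by returning the merged label sequence for a good outcome, and $U(P)$ otherwise.

**Lemma 6.3.** *A word drawn from $\mu_P$, read as a sequence of cell centers, is within discrete Fréchet distance $3$ of $P$. Its expected edit distance from $U(P)$ is $O(\lambda\nu)$.*

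*Proof.* Only good outcomes need attention. Assign each mark to the nearest integer time. A mark $C$ at time $t$ has $x_C(t)>1/2$, so it is assigned to an actual vertex within $w$ of $C$.

If $v_i$ receives no mark, pair it with the first mark after time $i$. That mark comes no later than the witness for $v_i$, so the home coordinate of $v_i$ still exceeds $1/2$ at that time. The vertex to which the mark is assigned is therefore within $w$ of the home cell of $v_i$. These pairs form a traversal of cost at most $\frac32\sqrt2+2w<3$. Merging does not change the distance.

For the second claim, note that deleting one symbol before merging changes the merged word by at most two edits. Delete the marks assigned to exposed vertices. By (a), their expected number is at most $64\lambda\nu$. Every remaining mark names the home cell of its vertex.

Split the unexposed vertices into maximal runs of consecutive vertices with a common home cell. Unless a run is followed by an exposed vertex, its last vertex receives its own witness, because its home coordinate falls to $1/2$ halfway along the next edge. So all but at most $\nu$ runs receive a mark. Both the output and $U(P)$ are thus within $O(\lambda\nu)$ expected edits of the merged list of runs. ∎

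*Proof of Theorem 6.1(2).* By Lemma 6.3, equal sketches imply $d_F(P,Q)\le6$.

For a near pair, deleting the soft positions shows that $U(P)$ and $U(Q)$ are within $4\nu$ edits. The sketches therefore have expected edit distance $O(\lambda mw)$. This is at most $k$ for $w=k/(C_1\lambda m)$, with $C_1$ a large constant.

By Lemma 6.2 and the bound on bad outcomes, the sketches differ with probability at most
$$2\Big(\tfrac18+O\big(\eta\sqrt{\lambda\,\mathbb E\nu}\big)\Big)=\tfrac14+O(\eta\sqrt k).$$
This is at most $1/2$ for $\eta=1/(C_2\sqrt k)$, with $C_2$ a large constant. Hence $c=6/(\eta w)=O(m\log m/\sqrt k)$.

Finally, ordered sketches have $O(m\log m)$ symbols, and a map of side $m^{O(1)}r$ involves $m^{O(1)}$ cells. This gives the size claims for both parts. ∎

## 7 CONCLUSION

For polynomial-size sketches with no false positives and collision probability at least $1/2$, allowing $k\in[1,m]$ expected edits between near sketches gives optimal approximation $\tilde\Theta(m/\sqrt k)$. This limits the sketches themselves, and says nothing about near neighbor structures built in other ways.

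Three questions remain open: closing the logarithmic gaps, evaluating the sketches of Section 6 efficiently, and deciding whether Theorem 5.1 is tight when $p_2$ is much larger than $e^{-m}$.
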